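\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=3cm]{geometry}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\rdf}{\ensuremath{\rho df}}
\newcommand{\rdfn}{\ensuremath{\rho df_\bot^\neg}}
\newcommand{\spp}{\mathsf{sp}}
\newcommand{\scc}{\mathsf{sc}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\dC}{\bot_{\mathsf c}}
\newcommand{\dP}{\bot_{\mathsf p}}
\newcommand{\rD}{\mathsf{D}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\Ind}{\mathbf{I}}
\newcommand{\Cls}{\mathbf{C}}
\newcommand{\Prp}{\mathbf{P}}
\newcommand{\yes}{\mathsf{yes}}
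\newcommand{\nem}{\mathsf{ne}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}
\newcommand{\deru}{\vdash_{\mathsf u}}

\title{Four Values Cost More than Two:\\ Tight Bounds for Rule-Based Ground Reasoning\\ in RDFS with Negative Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \rdfn{} of Straccia and Casini adds negative statements to RDFS. It has a four-valued semantics, a deductive system, and an informal classical reading of its triples.

We ask whether giving up the classical reading saves computation when one fact is to be inferred from a ground graph of $n$ triples. We show that it does the opposite.
$(i)$~Classical entailment is NL-complete and decidable in time $O(n^{5/2})$. Derivability in the four-valued system is P-complete, and an $O(n^{3-\epsilon})$ algorithm for it would break the cubic barrier for context-free reachability in sparse graphs.
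$(ii)$~For Horn encodings, which include the saturation runs of all sound and complete Datalog reasoners, the separation is unconditional. On classically consistent graphs the optimal worst-case size is $n^{5/2-o(1)}$ for the classical reading and $n^{3-o(1)}$ for the four-valued system.
$(iii)$~Three pairs of rules account for the cost. In the same model, each of the eight systems obtained by keeping or dropping them has optimal exponent $1$, $2$, $5/2$ or $3$, and we determine which.
$(iv)$~Deleting one premise from two rules gives a stronger, still paraconsistent system with exponent $5/2$.
\end{abstract}

\section{Introduction}

Inference in the core of RDFS is cheap. In the fragment \rdf, whether a ground triple follows from $n$ ground triples can be decided in time $O(n\log n)$~\cite{MPG09}. Straccia and Casini~\cite{SC22} extend \rdf{} to a language \rdfn{} with complements, disjointness and universal placeholders $\star_c$. In it,
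\[
(\mathtt{ann},\type,\neg\mathtt{physician})
\qquad\text{and}\qquad
(\mathtt{bob},\mathtt{prescribes},\star_{\mathtt{opioid}})
\]
say that Ann is not a physician and that Bob prescribes every opioid.

They explain such triples by first-order formulae, but adopt a weaker, four-valued semantics. This makes the logic paraconsistent. It also follows a tradition in which four truth values are used to make reasoning easier~\cite{PS89}. For ground graphs they state the time bounds $O(n^3)$ and, without placeholders, $O(n^2)$, and they leave open how far the gap to \rdf{} can be narrowed.

The first-order formulae define an entailment relation of their own, which to our knowledge has not been compared with the four-valued one. So we ask:
\begin{quote}
\emph{Is ground reasoning in \rdfn{} any cheaper than reasoning with its classical reading?}
\end{quote}

\paragraph{Contribution.}
We study the inference of one \emph{fact}, that is, a class or property assertion without $\star$, from a ground graph. Besides running time we measure the size of \emph{Horn encodings} (Definition~\ref{def:horn}). A lower bound on this size bounds the number of rule instances that any sound and complete Datalog reasoner fires when it is run to saturation.

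Table~\ref{tab:results} lists the results. The four-valued system derives fewer facts than the classical reading entails, yet it is harder by a polynomial factor in this model. This happens already on classically consistent graphs, so it is not caused by contradictions. The cause is a side premise, which we call the \emph{guard}, in the two rules that contrapose domains and ranges. Together with the placeholders, it lets a graph of linear size compose binary relations. Deleting the guard adds consequences, keeps paraconsistency, and lowers the exponent to $5/2$.

In particular, for rule-based reasoners neither of the two exponents of~\cite{SC22} can be improved. For algorithms outside the Horn model our lower bounds are conditional (Corollary~\ref{cor:alg}).

\begin{table}[t]
\centering
\begin{tabular}{lc}
\toprule
Consequence relation & Exponent $\eta$\\
\midrule
the system of~\cite{SC22}, on all graphs or on consistent graphs & $3$\\
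the classical reading, on consistent graphs & $5/2$\\
the system with the guards of $(4c),(4d)$ deleted & $5/2$\\
the system without $(4c),(4d)$ & $5/2$\\
the system without $(4g),(4h)$, or on $\star$-free graphs & $2$\\
the system without $(4g),(4h),(6c),(7c)$ & $1$\\
\bottomrule
\end{tabular}
\caption{Inferring a fact from a ground graph of $n$ triples. Horn encodings can be built and evaluated in time $O(n^\eta)$, and size $n^{\eta-o(1)}$ is necessary.}
\label{tab:results}
\end{table}

\paragraph{Related Work.}
We know of no earlier superlinear lower bound for ground \rdfn. De Bruijn and Heymans~\cite{BH10} prove P-hardness of ground entailment in full RDFS, where, unlike here, reserved predicates may be subjects and objects. Membership of the classical reading in NL is a routine reduction to 2-CNF, as for DL-Lite~\cite{ACKZ09}. That reduction has cubic size. To reach $n^{5/2}$ we use a case split by degree in the style of Alon, Yuster and Zwick~\cite{AYZ97}.

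The cubic barrier for pushdown problems was studied by Heintze and McAllester~\cite{HM97}. Our reduction from cliques to context-free reachability is a variant of those of Abboud, Backurs and Vassilevska Williams~\cite{ABV18} and Koutris and Deep~\cite{KD23}. The encoding of cliques by closed walks is due to Lincoln, Vassilevska Williams and Williams~\cite{LVW18}, and cycle detection was reduced to finding forced literals of a 2-CNF by Buss, Kullmann and Vassilevska Williams~\cite{BKV24}. Our quadratic bound combines these last two ideas.

Horn encodings of a reasoner's run are used in axiom pinpointing~\cite{SV09}. Circuit lower bounds have been applied to query rewritings~\cite{KKPZ12} and to Datalog groundings over semirings~\cite{ZDKRT24}. Our Lemma~\ref{lem:clique} is Razborov's bound for cliques~\cite{Raz85,AB87}, stated for circuits with cycles. That his method tolerates cycles is known~\cite{NM95,CO25}, and we include a proof only to be self-contained. What is new here is the simulation of relational composition in \rdfn, the algorithms, and the resulting separation and classification.

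Section~\ref{sec:prelim} fixes the language and the cost model. Section~\ref{sec:main} proves the upper bounds, then the lower bounds, and then combines them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Syntax.}
There are three disjoint sorts of terms: \emph{individuals} $a,b,x,y,z$, \emph{classes} $c,d,e$, and \emph{properties} $p,q,r$. Each class or property $t$ has a complement $\neg t\neq t$ of the same sort, with $\neg\neg t=t$. A \emph{graph} is a finite set of triples of the following kinds:
\begin{enumerate}
\item \emph{facts} $(a,\type,c)$ and $(a,p,b)$, which we write $c(a)$ and $p(a,b)$;
\item \emph{$\star$-triples} $(a,p,\star_c)$ and $(\star_c,p,a)$;
\item \emph{schema triples} $(c,\scc,d)$, $(c,\dC,d)$, $(p,\spp,q)$, $(p,\dP,q)$, $(p,\dom,c)$ and $(p,\range,c)$.
\end{enumerate}
These are the ground graphs of~\cite{SC22} in which RDF literals occur only as individuals and each name has one sort.\footnote{The second restriction does not matter for derivability. No rule moves a term to a position of another sort, so a name used in several sorts behaves as several names.} An \emph{instance} is a graph $G$ together with a fact $\tau$, and its size is $n=|G|\geq1$. We write $\Ind,\Cls,\Prp$ for its individuals, classes and properties, closing the last two sets under $\neg$. Running times refer to a word RAM with the terms numbered consecutively. Such a numbering is obtained by sorting.

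\paragraph{Classical Reading.}
Following \cite[Table~1]{SC22}, read $\neg$ as Boolean negation, facts as ground literals, and
\[
\begin{array}{ll@{\qquad}ll}
(c,\scc,d): & \forall x.\ c(x)\to d(x) & (c,\dC,d): & \forall x.\ c(x)\to\neg d(x)\\
(p,\spp,q): & \forall xy.\ p(x,y)\to q(x,y) & (p,\dP,q): & \forall xy.\ p(x,y)\to\neg q(x,y)\\
(p,\dom,c): & \forall xy.\ p(x,y)\to c(x) & (p,\range,c): & \forall xy.\ p(x,y)\to c(y)\\
(a,p,\star_c): & \forall y.\ c(y)\to p(a,y) & (\star_c,p,a): & \forall x.\ c(x)\to p(x,a).
\end{array}
\]
We write $G\models_2\tau$ for first-order entailment under this reading, and call $G$ \emph{consistent} if its reading is satisfiable.

\paragraph{Deductive System.}
We keep the rule numbers of~\cite{SC22}. Its groups $(1)$ and $(5)$ are not needed on ground graphs. Variables range over terms of their sort, and so never over placeholders.

\begin{definition}[Rules]\label{def:rules}
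We write $G\vdash\tau$ if $\tau$ can be obtained from $G$ by the rules below, each written as premises\,/\,conclusion.
{\small
\[
\begin{array}{ll@{\quad}ll}
(2a) & (p,\spp,q),(q,\spp,r)\ /\ (p,\spp,r) & (3a) & (c,\scc,d),(d,\scc,e)\ /\ (c,\scc,e)\\
(2b) & (p,\spp,q),\ p(x,y)\ /\ q(x,y) & (3b) & (c,\scc,d),\ c(x)\ /\ d(x)\\
(2c) & (p,\spp,q)\ /\ (\neg q,\spp,\neg p) & (3c) & (c,\scc,d)\ /\ (\neg d,\scc,\neg c)\\
(2d) & (a,p,\star_c),(p,\spp,q)\ /\ (a,q,\star_c) & (3d) & (a,p,\star_c),(d,\scc,c)\ /\ (a,p,\star_d)\\
(2e) & (\star_c,p,a),(p,\spp,q)\ /\ (\star_c,q,a) & (3e) & (\star_c,p,a),(d,\scc,c)\ /\ (\star_d,p,a)\\[4pt]
(4a) & (p,\dom,c),\ p(x,y)\ /\ c(x) & (4b) & (p,\range,c),\ p(x,y)\ /\ c(y)\\
(4c) & (p,\dom,c),\ \neg c(x),\ p(z,y)\ /\ \neg p(x,y) & (4d) & (p,\range,c),\ \neg c(y),\ p(x,z)\ /\ \neg p(x,y)\\
(4e) & (a,p,\star_c),\ c(y)\ /\ p(a,y) & (4f) & (\star_c,p,a),\ c(x)\ /\ p(x,a)\\
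(4g) & (a,p,\star_c),\ \neg p(a,y)\ /\ \neg c(y) & (4h) & (\star_c,p,a),\ \neg p(x,a)\ /\ \neg c(x)\\[4pt]
(6a) & (c,\dC,d)\ /\ (d,\dC,c) & (6b) & (c,\dC,d),(e,\scc,c)\ /\ (e,\dC,d)\\
(6c) & (c,\dC,c)\ /\ (c,\dC,d) & (6d) & (c,\dC,d)\ /\ (c,\scc,\neg d)\\
(6e) & (c,\scc,d)\ /\ (c,\dC,\neg d) & (8a) & (p,\dom,c),(q,\dom,d),(c,\dC,d)\ /\ (p,\dP,q)
\end{array}
\]}%
Rules $(7a)$--$(7e)$ are $(6a)$--$(6e)$ for properties, with $\dP$ and $\spp$. Rule $(8b)$ is $(8a)$ with $\range$ in place of $\dom$.
\end{definition}

We single out three pairs of rules:
\[
\rD=\{(4c),(4d)\},\qquad \rS=\{(4g),(4h)\},\qquad \rE=\{(6c),(7c)\}.
\]
For $R\subseteq\{\rD,\rS,\rE\}$, the system $\vdash_R$ has the pairs in $R$ and all rules outside the three pairs. The third premise of $(4c)$ and of $(4d)$ is the \emph{guard}, and $\deru$ is the full system with both guards deleted. All these rules are classically valid, so
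\[
G\vdash_R\tau\ \Longrightarrow\ G\vdash\tau\ \Longrightarrow\ G\deru\tau\ \Longrightarrow\ G\models_2\tau .
\]
The system $\deru$ is still paraconsistent: $\{c(a),\neg c(a),d(b)\}$ does not derive $d(a)$.

\begin{example}
Add $(\mathtt{prescribes},\dom,\mathtt{physician})$ and $\mathtt{opioid}(\mathtt{morphine})$ to the two triples of the introduction. Rules $(4e)$ and $(4c)$ give $\neg\mathtt{prescribes}(\mathtt{ann},\mathtt{morphine})$. The fact $\neg\mathtt{prescribes}(\mathtt{ann},\mathtt{aspirin})$ follows under $\deru$ and $\models_2$. It does not follow under $\vdash$, since nobody is known to prescribe aspirin.
\end{example}

\begin{lemma}\label{lem:normal}
In each of these systems, a derivable fact $\tau$ has a derivation that uses only terms in $\Ind\cup\Cls\cup\Prp$, and in which every $\star$-, $\dom$- and $\range$-triple belongs to $G$.
\end{lemma}
\begin{proof}
Foreign terms can be replaced throughout by terms of the same sort, respecting $\neg$. No rule concludes a $\dom$- or $\range$-triple. Suppose that a $\star$-triple comes from $(2d)$. Its use in $(4e)$ can be replaced by $(4e)$ on the earlier $\star$-triple followed by $(2b)$. Its use in $(4g)$ can be replaced by $(2c)$, $(2b)$ and then $(4g)$. For $(3d)$ the replacements are $(3b),(4e)$ and $(4g),(3c),(3b)$. Rules $(2e)$ and $(3e)$ are symmetric. Induction on the derivation of the $\star$-triple concludes.
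\end{proof}

\paragraph{Four-Valued Semantics.}
An interpretation in \cite[Definition~5]{SC22} has sets of resources, classes and properties, each closed under complement. It gives $t$ and $\neg t$ separate extensions. The seven reserved predicates also denote properties. It is a model of $G$ if:
\begin{enumerate}
\item for each $\star$-free triple of $G$, the subject--object pair is in the extension of the predicate;
\item predicates, subscripts of $\star$, and arguments of reserved predicates are classes or properties as their positions require;
\item the extensions are closed under the rules other than $(2d),(2e),(3d),(3e)$, with $\star$-premises taken from $G$. The free variable of $(6c)$ and $(7c)$ ranges over all classes, respectively all properties, of the interpretation.
\end{enumerate}
We write $\models_4$ for the resulting entailment. Call an instance \emph{regular} if each term of $\tau$ occurs in $G$, up to $\neg$ and $\star$, and no triple $(p,\dP,p)$ is derivable. The following is the case of \cite[Theorem~1]{SC22} that we need.

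\begin{proposition}\label{prop:regular}
For a regular instance, $G\models_4\tau$ if and only if $G\vdash\tau$.
\end{proposition}
\begin{proof}
A derivation as in Lemma~\ref{lem:normal} does not use $(7c)$, and its class terms denote classes in every model of $G$. So each of its steps is an instance of a model condition.

Conversely, let each term denote itself, adding formal complements and, if $\Cls$ is empty, a dummy class. Let the classes be $\Cls$, and let the properties be $\Prp$ together with the reserved predicates and their complements. Take the derivable $\star$-free triples over these terms as the extensions. Closure under $(7c)$ is vacuous, and the other conditions hold by construction. The facts true in this model are exactly the derivable ones.
\end{proof}

\begin{remark}
Some hypothesis is needed. In every model of $\{(p,\dP,p),\,c(a),\,(\neg p,\dom,d)\}$ the property $p$ is disjoint from $\type$. Hence $\type$ is a subproperty of $\neg p$ and $d(a)$ holds, although it is not derivable. We therefore state upper bounds for $\vdash$. The time bounds transfer to $\models_4$ on regular instances.
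\end{remark}

\paragraph{Horn Encodings.}
Let $\Vdash$ be any of the consequence relations above.

\begin{definition}[Horn encoding, exponent]\label{def:horn}
A \emph{Horn encoding} of $(G,\tau)$ for $\Vdash$ is a finite set $\Pi$ of propositional definite clauses, over the triples of $G$, an atom $\yes$ and any auxiliary atoms, such that for every $G'\subseteq G$,
\[
\yes\text{ follows from }G'\cup\Pi\quad\text{if and only if}\quad G'\Vdash\tau .
\]
Its \emph{size} is the number of occurrences of atoms. We say that $\Vdash$ has \emph{exponent} $\eta$ on a class of graphs if:
\begin{enumerate}
\item for every instance with $G$ in the class, a Horn encoding can be built in time $O(n^\eta)$; and
\item for every $\epsilon>0$ there are arbitrarily large such instances whose Horn encodings all have size at least $n^{\eta-\epsilon}$.
\end{enumerate}
\end{definition}

Horn clauses can be evaluated in linear time~\cite{DG84}, so condition~1 gives an $O(n^\eta)$ decision procedure.

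\begin{remark}\label{rem:datalog}
Take any Datalog program that derives $\yes$ exactly when $G\Vdash\tau$. It may use auxiliary predicates of any arity and built-in tests on terms. It may also refer to $\tau$, as goal-directed rewritings do. Saturate it on $G$ and keep the rule instances whose premises hold. By monotonicity they include those that fire on any subgraph, so they form a Horn encoding. Condition~2 therefore forces $\Omega(n^{\eta-\epsilon})$ firings, however the rules are designed.
\end{remark}

\section{The Cost of Negative Statements}\label{sec:main}

\subsection{Upper Bounds}

Fix an instance $(G,\tau)$ and let $G'$ range over the subgraphs of $G$. In a \emph{switched digraph} every edge carries a \emph{condition}, which is a conjunction of a bounded number of atoms. The edge is \emph{on} for $G'$ if these atoms follow from $G'$ and the clauses under construction. Paths use only edges that are on. We write $\to^+$ for a non-empty path and $\to^*$ for a possibly empty one.

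Reachability from a set of sources is expressed by one clause for each edge and each source. Whatever we introduce for a triple of $G$ has that triple in its condition. Every construction below takes time linear in the size bound that we give for it.

\begin{lemma}[Hierarchies]\label{lem:hier}
For each $R$ there are switched digraphs $H_\Cls$ and $H_\Prp$ of size $O(n)$, whose nodes include $\Cls$ and $\Prp$ respectively, such that
\[
G'\vdash_R(c,\scc,d)\iff c\to^+d,\qquad G'\vdash_R(p,\spp,q)\iff p\to^+q .
\]
Their conditions need $O(n^2)$ auxiliary clauses if $\rE\in R$, and none otherwise.
\end{lemma}
\begin{proof}
Schema triples are derived from schema triples only. By $(6d)$ and $(6e)$ we may identify $(c,\dC,d)$ with $(c,\scc,\neg d)$. Then $(6a)$ and $(6b)$ become $(3c)$ and $(3a)$, and $(6c)$ says that a subclass of its own complement is a subclass of every class. The same holds for properties.

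Let $K_\Cls$ have the edges $c\to d$ and $\neg d\to\neg c$ for each $(c,\scc,d)$ in $G$, after this identification. Define $K_\Prp$ likewise. Let $\rho$ be the relation $\to^+$ of $K_\Cls$. It is transitive and closed under contraposition, so we can take $H_\Cls=K_\Cls$ if $\rE\notin R$.

If $\rE\in R$, put
\[
F=\{c\mid (c,\neg c)\in\rho\},\qquad \rho'=\rho\cup(F\times\Cls)\cup(\Cls\times\neg F).
\]
All pairs in $\rho'$ are derivable. We claim that its transitive closure is closed under the rules. If $F$ meets $\neg F$, that closure is $\Cls\times\Cls$. Suppose that they are disjoint. By contraposition, $F$ is closed under $\rho$-predecessors and $\neg F$ under $\rho$-successors. So if $(c,d),(d,e)\in\rho'$ with $c\notin F$ and $e\notin\neg F$, then both pairs are in $\rho$. Hence $\rho'$ is transitive. It is closed under contraposition, and $(c,\neg c)\in\rho'$ only for $c\in F$. This proves the claim.

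To obtain $H_\Cls$, add two nodes $h_1,h_2$ to $K_\Cls$. For every class $c$ add unconditional edges $h_1\to c$ and $c\to h_2$, and edges $c\to h_1$ and $h_2\to\neg c$ with the condition $c\in F$. These conditions are defined by one search of $K_\Cls$ from each class.

For properties, $(8a)$ also contributes the pair $(p,\neg q)$ whenever $(p,\dom,c),(q,\dom,d)\in G'$ and $c\to^+\neg d$. Add to $K_\Prp$ a copy of $H_\Cls$ and, for each class $c$, a node $c^0$ with the same outgoing edges as the copy of $c$. For each $(p,\dom,c)$ add an edge from $p$ to $c^0$ and one from the copy of $\neg c$ to $\neg p$. Paths through this gadget give exactly the pairs of $(8a)$. A second gadget handles $(8b)$. The resulting relation $\to^+$ on $\Prp$ is transitive and closed under contraposition, so $(7c)$ can be treated just as $(6c)$ was.
\end{proof}

\begin{proposition}\label{prop:up3}
Every $\vdash_R$ has Horn encodings of size $O(n^3)$.
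\end{proposition}
\begin{proof}
Use atoms $u(x)$ and $w(x,y)$ for all nodes $u$ of $H_\Cls$, nodes $w$ of $H_\Prp$ and $x,y\in\Ind$. Propagating them along the edges accounts for $(2b)$ and $(3b)$. Add the clauses $p(x,y)\to p^1(x)$ and $p(x,y)\to p^2(y)$, and use $p^2(y)$ and $p^1(x)$ in place of the guards. Each triple of $G$ is then the first premise of $O(n^2)$ instances of rules of group~4. By Lemma~\ref{lem:normal} no others are needed.
\end{proof}

\begin{proposition}\label{prop:up12}
If $\rS\notin R$, then $\vdash_R$ has Horn encodings of size $O(n^2)$, and of size $O(n)$ if also $\rE\notin R$.
\end{proposition}
\begin{proof}
We use $O(n)$ clauses in addition to those of Lemma~\ref{lem:hier}. Form a switched digraph from $H_\Cls$, two copies of $H_\Prp$ with nodes $w^1$ and $w^2$, and a node $\{a\}$ for each individual $a$.

Each node has an \emph{intended set} of individuals. For $\{a\}$ it is the singleton. For a class it is the set of its derivable instances. For $p^i$ it is the $i$-th projection of the derivable instances of $p$. For an auxiliary node it is the union of the intended sets of the terms that reach it within its hierarchy.

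Add the edge $\{a\}\to c$ for $c(a)\in G$, the edge $p^1\to c$ for $(p,\dom,c)$, and the edge $p^2\to c$ for $(p,\range,c)$. A \emph{rectangle} $\langle v,v',p\rangle$ records that $p$ holds on the product of the sets of $v$ and $v'$. The triples $p(a,b)$, $(a,p,\star_c)$ and $(\star_c,p,a)$ give the rectangles
\[
\langle\{a\},\{b\},p\rangle,\qquad\langle\{a\},c,p\rangle,\qquad\langle c,\{a\},p\rangle .
\]
If $\rD\in R$, then $(p,\dom,c)$ gives $\langle\neg c,p^2,\neg p\rangle$ and $(p,\range,c)$ gives $\langle p^1,\neg c,\neg p\rangle$. For each rectangle $\langle v,v',p\rangle$ add an edge $v\to p^1$ with the condition $\nem(v')$ and an edge $v'\to p^2$ with the condition $\nem(v)$. The atom $\nem(v)$ says that $v$ is reachable from some singleton. It is defined, recursively, by the usual reachability clauses.

Let $[v]$ be the set of $x$ such that $\{x\}\to^*v$. Let $\Phi$ consist of the facts $c(x)$ with $x\in[c]$, and of the facts $q(x,y)$ such that some rectangle $\langle v,v',p\rangle$ of $G'$ has $x\in[v]$, $y\in[v']$ and $p\to^*q$ in $H_\Prp$. We show that $\Phi$ is the set of derivable facts.

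Read $\nem(v)$ as saying that the intended set of $v$ is non-empty. Then every edge that is on is a true inclusion of intended sets, and all clauses for $\nem$ hold. By minimality $[v]$ is contained in the intended set of $v$, so all facts in $\Phi$ are derivable.

Conversely, $\Phi$ contains the facts of $G'$ and is closed under $(2b)$, $(3b)$, $(4e)$ and $(4f)$. If $q(x,y)\in\Phi$, then both edges of the witnessing rectangle are on, so $x\in[q^1]$ and $y\in[q^2]$. This gives closure under $(4a)$ and $(4b)$, and under $(4c)$ and $(4d)$ if $\rD\in R$.

Finally, $c(a)\in\Phi$ is decided by one search from $\{a\}$. For $q(a,b)$ we use searches from $\{a\}$ and $\{b\}$, a backward search from $q$ in $H_\Prp$, and one clause for each rectangle.
\end{proof}

\begin{remark}
The pair $\rS$ never applies in a $\star$-free graph, so Proposition~\ref{prop:up12} proves the quadratic bound of \cite[Corollary~3]{SC22} for the derivability of facts. There it is inferred from a quadratic bound on the closure, which does not hold. The $3m+1$ triples $(p,\dom,c)$, $\neg c(a_i)$, $p(b,a_i)$, $(\neg p,\spp,q_i)$, for $1\le i\le m$, derive all $m^3$ facts $q_l(a_i,a_j)$.
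\end{remark}

Apart from the guards, no rule has two facts among its premises. Without guards, inference is therefore reachability in a digraph of cubic size. We now compress that digraph.

A \emph{link} is a schematic edge, with a condition, of one of the forms
\[
c(x_i)\to p(x_1,x_2)\quad\text{(an \emph{entry})},\qquad p(x_1,x_2)\to c(x_i)\quad\text{(an \emph{exit})}.
\]
The index $i\in\{1,2\}$ is its \emph{side}. The argument $x_i$ ranges over $\Ind$. The other argument ranges over the \emph{scope} of the link, which is either $\Ind$ (the link is \emph{free}) or a singleton $\{a\}$ (it is \emph{anchored at} $a$). Given a class hierarchy, a property hierarchy and a set of links, the \emph{ground digraph} consists of a copy of the class hierarchy for each $x\in\Ind$, a copy of the property hierarchy for each pair in $\Ind^2$, and all instances of the links. Its nodes $c(x)$, with $c$ a class, are the \emph{class nodes}.

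\begin{lemma}[Compression]\label{lem:compress}
Suppose that the hierarchies have size $O(n)$ and that there are $O(n)$ links. Then there is a switched digraph of size $O(n^{5/2})$, with $O(n^2)$ further clauses, that contains the class nodes and has, for every $G'$, the same reachability relation on them as the ground digraph.
\end{lemma}
\begin{proof}
With $O(n^2)$ clauses define atoms for $p\to^*q$, for all properties $p,q$. Keep the copies of the class hierarchy. A path between class nodes consists of paths inside these copies and of \emph{excursions}. An excursion takes an entry $\lambda$ from $c$ to $p$, a path $p\to^*q$ in one copy of the property hierarchy, and an exit $\mu$ from $q$ to $d$. It suffices to represent exactly the excursions.

\emph{Different sides.} If $\lambda$ and $\mu$ are on and $p\to^*q$, their excursions lead from every $c(x)$ with $x$ in the scope of $\mu$ to every $d(y)$ with $y$ in the scope of $\lambda$. For each class $c$ add nodes $c^\exists,c^\forall$ and, for all $x$, edges $c(x)\to c^\exists$ and $c^\forall\to c(x)$. The pair $(\lambda,\mu)$ now needs a single edge, conditioned on $\lambda$, $\mu$ and $p\to^*q$. It starts at $c(a)$ if $\mu$ is anchored at $a$, and at $c^\exists$ if $\mu$ is free. It ends at $d(b)$ if $\lambda$ is anchored at $b$, and at $d^\forall$ if $\lambda$ is free. This part has size $O(n^2)$.

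\emph{Same side.} If $\lambda$ and $\mu$ are on, $p\to^*q$, and the two scopes meet, the excursions lead from $c(x)$ to $d(x)$ for every $x$. Otherwise there are none. For each side, the pairs whose scopes meet form the union of the following products $\mathcal A\times\mathcal B$:
\begin{itemize}
\item the free entries times all exits;
\item all entries times the free exits;
\item for each $a\in\Ind$, the entries anchored at $a$ times the exits anchored at $a$.
\end{itemize}
For a fixed $x$, a product can be represented in two ways. One uses $|\mathcal A||\mathcal B|$ direct edges $c(x)\to d(x)$, conditioned as above. The other has size $O(n)$: take a private copy of the property hierarchy, with an edge from $c(x)$ to $p$ for each entry in $\mathcal A$ and from $q$ to $d(x)$ for each exit in $\mathcal B$. Choose the smaller. If $n_a$ links are anchored at $a$, the total size for one $x$ is of order
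\[
n+\sum_a\min(n_a^2,n)\ \le\ n+\sum_a n_a\sqrt n\ =\ O(n^{3/2}).
\]
There are $O(n)$ individuals $x$, which concludes.
\end{proof}

\begin{proposition}\label{prop:up52}
The system $\deru$, and every $\vdash_R$ with $\rD\notin R$, have Horn encodings of size $O(n^{5/2})$.
\end{proposition}
\begin{proof}
Take the hierarchies of Lemma~\ref{lem:hier}, using those of the full system for $\deru$. Rules $(4a),(4b)$ give free exits, $(4e),(4f)$ anchored entries, $(4g),(4h)$ anchored exits, and the unguarded $(4c),(4d)$ free entries. Each triple gives at most two links.

Replace each fact $p(a,b)\in G$ by $f(b)$ and the entry $f(y)\to p(a,y)$, where $f$ is a fresh class, isolated in the hierarchy. If $\tau=q(a,b)$, replace it by $f(b)$ for another such $f$, and add the exit $q(a,y)\to f(y)$. By Lemma~\ref{lem:normal}, $\tau$ is derivable exactly when its class node is reachable in the ground digraph from the class node of a given fact. Apply Lemma~\ref{lem:compress}.
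\end{proof}

\begin{proposition}\label{prop:classical}
Deciding $G\models_2\tau$ is in NL and can be done in time $O(n^{5/2})$. If $G$ is consistent, a Horn encoding for $\models_2$ can be built in the same time.
\end{proposition}
\begin{proof}
Replace each fact $p(a,b)$ by $f(b)$ and $(a,p,\star_f)$, with $f$ fresh. If $\tau=q(a,b)$, replace it by $f(b)$ and add $(a,\neg q,\star_{\neg f})$ unconditionally. This changes neither consistency nor the answer, for any subgraph. Indeed, a model can be expanded by $f=\{b\}$ in the first case and by $f=\{y\mid q(a,y)\}$ in the second.

The reading is universal and has no function symbols or equality. By Herbrand's theorem we may instantiate it over $\Ind$, which is non-empty. The result is a 2-CNF. Its implication digraph is the ground digraph for $K_\Cls$, $K_\Prp$ and the links of $\deru$, together with an edge $\neg c(a)\to c(a)$ for each fact $c(a)$.

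A 2-CNF is unsatisfiable exactly when some literal and its complement are strongly connected~\cite{APT79}. Adding the unit $\neg\tau$ adds the edge $\tau\to\neg\tau$, so a satisfiable 2-CNF entails $\tau$ exactly when $\neg\tau\to^*\tau$. The digraph can be constructed in logarithmic space, which gives membership in NL.

A strongly connected component that contains a literal and its complement is closed under complement, by contraposition. So either it contains a pair $c(x),\neg c(x)$, or it lies within one copy of $K_\Prp$. Both cases are detected in linear time by computing the components of the digraph of Lemma~\ref{lem:compress}, with the edges for the facts added, and those of $K_\Prp$. If neither occurs, one search from $\neg\tau$ gives the answer. If $G$ is consistent then so are its subgraphs, and the clauses of this one search, with those for the conditions, form a Horn encoding.
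\end{proof}

\subsection{Lower Bounds}

Let $\Gamma$ range over the simple undirected graphs on $[N]=\{1,\dots,N\}$, viewed as sets of edges.

\begin{lemma}[after Razborov]\label{lem:clique}
Fix $k\ge3$. Let $\Pi$ be a set of definite clauses such that $\yes$ follows from $\Gamma\cup\Pi$ exactly when $\Gamma$ has a $k$-clique. Then $\Pi$ has size $\Omega(N^k/\log^{2k-2}N)$.
\end{lemma}
\begin{proof}
At the cost of a constant factor, each clause has at most two premises. Let $W$ be the number of clauses. We may assume $W\le N^k$, so there are at most $4N^k$ atoms. Call a subset of $[N]$ \emph{small} if it has fewer than $k$ elements. There are at most $N^k$ small sets. Put $\delta=(k-1)!/(k-1)^{k-1}$, and choose $r\geq2$ with $r=O(\log N)$ and $4N^{2k}(1-\delta)^r<\delta$. A \emph{sunflower} is a family of $r$ distinct sets whose pairwise intersections all equal one set, its \emph{core}.

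We give each atom $\alpha$ a family $\mathcal F_\alpha$ of small sets. Initially the family of an edge contains just that edge, and the other families are empty. Then we perform the following steps, in some fixed order, for as long as they add a new set.
\begin{enumerate}
\item[(a)] Take a clause with head $\alpha$ and one set from the family of each premise. If the union of these sets is small, add it to $\mathcal F_\alpha$.
\item[(b)] If $\mathcal F_\alpha$ contains a sunflower, add its core to $\mathcal F_\alpha$.
\end{enumerate}
There are at most $4N^{2k}$ steps.

We claim that $\mathcal F_\yes$ stays empty. Colour the vertices independently and uniformly with $k-1$ colours, and let $\Gamma$ join the vertices of different colours. It has no $k$-clique. A set is \emph{rainbow} if its vertices have distinct colours. A small set is rainbow with probability at least $\delta$, and this remains so given any rainbow colouring of a subset.

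Say that a step (b) \emph{fails} if the core is rainbow but none of the $r$ sets is. The sets are disjoint outside the core, so this has probability at most $(1-\delta)^r$. Hence no step fails with probability greater than $1-\delta$. In that event, induction on the steps shows that $\alpha$ follows from $\Gamma\cup\Pi$ whenever $\mathcal F_\alpha$ has a rainbow member. If $\mathcal F_\yes$ had a member, some colouring would make it rainbow with no step failing. Then $\yes$ would follow from a graph without a $k$-clique. This proves the claim.

By (b), the inclusion-minimal members of $\mathcal F_\alpha$ contain no sunflower. By the Erd\H{o}s--Rado lemma~\cite{ER60}, at most $j!(r-1)^j$ of them have $j$ elements. So there are at most $M=O(\log^{k-1}N)$ of them.

Let $K\subseteq[N]$ have $k$ elements. Call $\alpha$ \emph{covered} if some member of $\mathcal F_\alpha$ is contained in $K$. The edges inside $K$ are covered and imply $\yes$, which is not covered. So some clause has covered premises and an uncovered head. For each premise choose a minimal member of its family inside $K$. By (a) their union is not small, so it is $K$. Thus $K$ is determined by a clause and at most two minimal members, and $\binom Nk\le WM^2$.
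\end{proof}

Each reduction below defines a graph $G(\Gamma)$, and a fact $\tau$ independent of $\Gamma$, such that $G(\Gamma)\Vdash\tau$ exactly when $\Gamma$ has a $k$-clique. Each triple $t$ is included exactly when a certain bounded, possibly empty, set of edges is present. Let $G_N$ be the graph obtained from the complete graph, so that $G(\Gamma)\subseteq G_N$. Given a Horn encoding of $(G_N,\tau)$, add for each triple $t$ of $G_N$ occurring in it a clause deriving $t$ from its edges. Lemma~\ref{lem:clique} applies to the result. Hence
\begin{equation}\label{eq:transfer}
\text{every Horn encoding of $(G_N,\tau)$ has size }\Omega(N^k/\log^{2k-2}N).
\end{equation}
We call a tuple of vertices a clique if its entries are pairwise adjacent, and so distinct.

\paragraph{Composing Relations.}
A \emph{composition system} consists of finite sets $V$ of points and $\Sigma$ of symbols, a set of productions $X\to YZ$ over $\Sigma$, and a set $L\subseteq V\times\Sigma\times V$ of labelled edges. It defines the least relations $[\![X]\!]\subseteq V^2$ such that $(u,v)\in[\![X]\!]$ for $(u,X,v)\in L$, and such that, for each production $X\to YZ$, $(u,w)\in[\![Y]\!]$ and $(w,v)\in[\![Z]\!]$ imply $(u,v)\in[\![X]\!]$. This is context-free reachability for a grammar in binary form.

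\begin{proposition}[Simulation]\label{prop:sim}
For a composition system with $s$ symbols and productions in total, there is a graph $G$ such that, for all $X\in\Sigma$ and $u,v\in V$,
\[
G\vdash X(u,v)\iff G\vdash_{\{\rD,\rS\}}X(u,v)\iff G\models_4X(u,v)\iff(u,v)\in[\![X]\!].
\]
The graph is consistent. It has one fact for each edge of $L$, and $O(s|V|)$ further triples that do not depend on $L$. It can be built in time linear in its size, and also in logarithmic space.
\end{proposition}
\begin{proof}
The individuals are the points and one more individual $z$. For $X\in\Sigma$ and $v\in V$ we use properties $X,X'$ and classes $\row_{X,v},\col_{X,v}$. The graph contains $X(u,v)$ for $(u,X,v)\in L$, and for all $X$ and $v$ the triples
\begin{equation}\label{eq:copy}
(v,\neg X,\star_{\neg\row_{X,v}}),\qquad(v,X',\star_{\row_{X,v}}),\qquad(\star_{\neg\col_{X,v}},\neg X',v).
\end{equation}
For each production $X\to YZ$ and each $w\in V$ it has a new property $m$ and the triples
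\begin{equation}\label{eq:prod}
(z,\neg m,\star_{\row_{Z,w}}),\qquad(\neg m,\dom,\neg\col_{Y,w}),\qquad(m,\spp,X).
\end{equation}

\emph{All pairs in $[\![X]\!]$ are derived.} From $X(u,v)$, rules $(4g)$, $(4e)$ and $(4h)$ applied to (\ref{eq:copy}) give in turn $\row_{X,u}(v)$, $X'(u,v)$ and $\col_{X,v}(u)$. Now let $X\to YZ$ be a production, and suppose that $Y(u,w)$ and $Z(w,v)$ have been derived. Then we have $\col_{Y,w}(u)$ and $\row_{Z,w}(v)$. Rule $(4e)$ gives $\neg m(z,v)$. With this fact as the guard, $(4c)$ gives $m(u,v)$, and $(2b)$ gives $X(u,v)$.

\emph{No other pairs are derived.} There are no $\scc$- or $\dC$-triples. The derivable $\spp$-triples are $(m,\spp,X)$ and $(\neg X,\spp,\neg m)$, and the derivable $\dP$-triples are $(m,\dP,\neg X)$ and $(\neg X,\dP,m)$. So the instances are regular and Proposition~\ref{prop:regular} applies. Consider the following extensions.
\[
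\begin{array}{c|c|c}
t & \text{extension of }t & \text{extension of }\neg t\\ \hline
X & [\![X]\!] & \emptyset\\
X' & [\![X]\!] & \{z\}\times V\\
\row_{X,v} & \{y\mid(v,y)\in[\![X]\!]\} & \emptyset\\
\col_{X,v} & \{x\mid(x,v)\in[\![X]\!]\} & \{z\}\\
m & \col_{Y,w}\times\row_{Z,w} & \{z\}\times\row_{Z,w}
\end{array}
\]
They contain the facts of $G$. By Lemma~\ref{lem:normal} it remains to check the two inferences allowed by each of the six triples in (\ref{eq:copy}) and (\ref{eq:prod}):
\[
\begin{array}{l@{\qquad\quad}l}
X(v,y)\ /\ \row_{X,v}(y) & \neg\row_{X,v}(y)\ /\ \neg X(v,y)\\
\row_{X,v}(y)\ /\ X'(v,y) & \neg X'(v,y)\ /\ \neg\row_{X,v}(y)\\
X'(x,v)\ /\ \col_{X,v}(x) & \neg\col_{X,v}(x)\ /\ \neg X'(x,v)\\
\row_{Z,w}(y)\ /\ \neg m(z,y) & m(z,y)\ /\ \neg\row_{Z,w}(y)\\
\col_{Y,w}(x),\ \neg m(x',y)\ /\ m(x,y) & \neg m(x,y)\ /\ \neg\col_{Y,w}(x)\\
m(x,y)\ /\ X(x,y) & \neg X(x,y)\ /\ \neg m(x,y).
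\end{array}
\]
The left column holds by the table and the definition of $[\![X]\!]$. In the right column, the premises of the third and fifth lines force $x=z$, and then their conclusions hold. The other four premises are never true, since $\neg\row$ and $\neg X$ are empty and $z\notin V$.

\emph{Consistency.} Take the domain $\Delta=V\cup\{z\}$. Interpret every $X$, $X'$ and $m$ as $V\times\Delta$, every $\row$ as $\Delta$, and every $\col$ as $V$. Then each complemented property is $\{z\}\times\Delta$, each $\neg\row$ is empty, and each $\neg\col$ is $\{z\}$. The classical readings of all the triples are true.
\end{proof}

\begin{proposition}\label{prop:low3}
For every $\epsilon>0$ there are arbitrarily large consistent instances that require Horn encodings of size $n^{3-\epsilon}$ for $\vdash_{\{\rD,\rS\}}$, $\vdash$ and $\models_4$.
\end{proposition}
\begin{proof}
Fix $h\ge1$ and put $k=3h$. The points are the tuples over $[N]$ of length at most $h$, including the empty tuple $\diamond$. For $v\in[N]$, $|A|<h$ and $|B|=h$, take the labelled edges
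\[
(A,\mathit{push}_v,Av),\qquad(Av,\mathit{pop}_v,A),\qquad(\diamond,J,B),
\]
and take $(B,\mathit{test}_v,B)$ if $Bv$ is a clique of $\Gamma$. The productions are
\[
J\to\mathit{pop}_v\,J\,\mathit{test}_v,\qquad T\to JJJ,\qquad T\to\mathit{push}_v\,T\,\mathit{pop}_v,
\]
each split in two by a new symbol.

By induction on the length of $A$, we have $(A,B)\in[\![J]\!]$ exactly when $|B|=h$ and $Bv$ is a clique for every entry $v$ of $A$. Also, $(\diamond,\diamond)\in[\![T]\!]$ exactly when $(A,B),(B,C),(C,A)\in[\![J]\!]$ for some $A,B,C$. Such tuples all have length $h$, and the condition says that $ABC$ is a clique.

Apply Proposition~\ref{prop:sim} with $\tau=T(\diamond,\diamond)$. As $s=O(N)$, we get $n=O(N^{h+1})$. By (\ref{eq:transfer}) the encodings have size at least $n^{3h/(h+1)-o(1)}$, and $h$ is arbitrary.
\end{proof}

\paragraph{Closed Walks.}
For the other two bounds we use the construction of~\cite{LVW18}. Let $\ell\geq1$ and $k=2\ell+1$. On $[N]^\ell$, put
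\[
v_0\dots v_{\ell-1}\ \leadsto\ v_1\dots v_\ell\qquad\text{whenever $v_0\dots v_\ell$ is a clique of $\Gamma$}.
\]
A closed $\leadsto$-walk of length $k$ is a cyclic sequence of $k$ vertices in which any $\ell+1$ consecutive ones form a clique. Any two of the $k$ positions are at cyclic distance at most $\ell$. So such a walk exists exactly when $\Gamma$ has a $k$-clique.

\begin{proposition}\label{prop:low52}
There are arbitrarily large consistent instances that require Horn encodings of size $\Omega(n^{5/2}/\log^8n)$ for $\models_2$, for $\deru$, and for every $\vdash_R$ with $\rS\in R$.
\end{proposition}
\begin{proof}
Take $\ell=2$ and $k=5$. The relation $\leadsto$ may have about $N^3$ pairs, but placeholders describe it with $O(N^2)$ triples. The individuals are the vertices, the pairs $A\in[N]^2$, and one more individual $o$. For $0\le i<5$, $u,v,w\in[N]$ and $A\in[N]^2$, take the following triples, shown with their classical readings.
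\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(A,\type,c_{0,A}) & c_{0,A}(A) & \\
(v,p_{i,u},\star_{c_{i,uv}}) & c_{i,uv}(y)\to p_{i,u}(v,y) & \text{if }\{u,v\}\in\Gamma\\
(p_{i,u},\spp,q_{i,w}) & p_{i,u}(x,y)\to q_{i,w}(x,y) & \text{if }\{u,w\}\in\Gamma\\
(v,\neg q_{i,w},\star_{\neg c_{i+1,vw}}) & q_{i,w}(v,y)\to c_{i+1,vw}(y) & \text{if }\{v,w\}\in\Gamma\\
(o,r_A,\star_{c_{5,A}}) & c_{5,A}(y)\to r_A(o,y) & \\
(\star_{\neg g},\neg r_A,A) & r_A(x,A)\to g(x) &
\end{array}
\]
Let $\tau=g(o)$. The readings are definite clauses, so the graph is consistent and has a least classical model. In that model $c_{i,B}(A)$ holds exactly when there is a $\leadsto$-walk of length $i$ from $A$ to $B$. Moreover, $g(o)$ holds exactly when $c_{5,A}(A)$ holds for some $A$, that is, when $\Gamma$ has a $5$-clique.

Each application of one of the clauses is an instance of $(2b)$, $(4e)$, $(4g)$ or $(4h)$. So $\vdash_{\{\rS\}}$ and $\models_2$ agree on $\tau$, and so do all relations between them. Since $n=O(N^2)$, the bound follows from (\ref{eq:transfer}).
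\end{proof}

\begin{proposition}\label{prop:low2}
For every $\epsilon>0$ there are arbitrarily large instances, using only $\type$, $\scc$ and $\dC$, that require Horn encodings of size $n^{2-\epsilon}$ for $\models_4$ and for every $\vdash_R$ with $\rE\in R$.
\end{proposition}
\begin{proof}
Let $k=2\ell+1$ and $\tau=g(a)$. Take $(c_{i,A},\scc,c_{i+1,B})$ for $0\le i<k$ and $A\leadsto B$. For every $A\in[N]^\ell$ take $(c_{k,A},\dC,c_{0,A})$ and $c_{0,A}(a)$. Finally, take $g(b)$ for some $b\ne a$. There are no properties, so the instance is regular.

A closed walk of length $k$ at $A$ gives $(c_{0,A},\dC,c_{0,A})$ by $(3a)$ and $(6b)$. Then $(6c)$, $(6d)$ and $(3b)$ give $g(a)$.

Conversely, suppose that $g(a)$ is derivable. The class $g$ is isolated in $K_\Cls$, so the set $F$ in the proof of Lemma~\ref{lem:hier} is non-empty. Thus $K_\Cls$ has a path from some class $d$ to $\neg d$. No edge leads from a complemented class to an uncomplemented one. Hence the path uses exactly one edge of the form $c_{k,A}\to\neg c_{0,A}$ or $c_{0,A}\to\neg c_{k,A}$. Contraposing its last part, we see that $d$ reaches both $c_{0,A}$ and $c_{k,A}$. No edge enters $c_{0,A}$, so $d=c_{0,A}$, and there is a closed walk of length $k$ at $A$.

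We have $n=O(N^{\ell+1})$. By (\ref{eq:transfer}) the encodings have size at least $n^{(2\ell+1)/(\ell+1)-o(1)}$, and $\ell$ is arbitrary.
\end{proof}

\subsection{Classification and Separation}

\begin{theorem}[Classification]\label{thm:class}
For the inference of a fact from a ground graph, $\vdash_R$ has exponent
\[
\begin{cases}
3 & \text{if }\rS\in R\text{ and }\rD\in R,\\
5/2 & \text{if }\rS\in R\text{ and }\rD\notin R,\\
2 & \text{if }\rS\notin R\text{ and }\rE\in R,\\
1 & \text{if }\rS\notin R\text{ and }\rE\notin R.
\end{cases}
\]
The unguarded system $\deru$ has exponent $5/2$. On $\star$-free graphs, $\vdash$ has exponent $2$.
\end{theorem}
\begin{proof}
For exponent $3$ combine Propositions~\ref{prop:up3} and~\ref{prop:low3}. For $5/2$ combine Propositions~\ref{prop:up52} and~\ref{prop:low52}. For $2$, including the $\star$-free case, combine Propositions~\ref{prop:up12} and~\ref{prop:low2}. For $1$, the upper bound is Proposition~\ref{prop:up12}. For the lower bound, take $c_1(a)$ and an $\scc$-chain from $c_1$ to $c_n$, with $\tau=c_n(a)$. Every triple is needed, so every triple occurs in any encoding.
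\end{proof}

\begin{theorem}[Separation]\label{thm:sep}
For the inference of a fact from a consistent ground graph:
\begin{enumerate}
\item classical entailment $\models_2$ has exponent $5/2$ and is NL-complete;
\item four-valued derivability $\vdash$ has exponent $3$ and is P-complete. Both lower bounds also hold for $\models_4$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1., use Propositions~\ref{prop:classical} and~\ref{prop:low52}. Reachability in a digraph is expressed by $\scc$-triples and one fact, which gives NL-hardness.

For 2., use Propositions~\ref{prop:up3} and~\ref{prop:low3}. In a composition system with a single point, a production $X\to YZ$ acts as the propositional clause $Y\land Z\to X$. Inference from such clauses is the P-complete path system problem~\cite{Cook74}. So Proposition~\ref{prop:sim} gives P-hardness.
\end{proof}

The reductions also apply to algorithms that are not based on rules.

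\begin{corollary}\label{cor:alg}
Let $0<\epsilon<1$.
\begin{enumerate}
\item Suppose that $\vdash$ or $\models_4$ can be decided for facts on consistent ground graphs in time $O(n^{3-\epsilon})$. Then, for every fixed grammar, context-free reachability between two given vertices of a digraph with $m$ edges can be decided in time $O(m^{3-\epsilon})$. So can membership of a word of length $m$ in the language of any fixed two-way nondeterministic pushdown automaton.
\item Suppose that a problem with exponent $\eta>1$ in Theorem~\ref{thm:class} or~\ref{thm:sep} can be decided in time $O(n^{\eta-\epsilon})$. Then, for some $k\geq3$ and $\epsilon'>0$, building $G(\Gamma)$ and calling that algorithm once detects $k$-cliques in time $O(N^{k-\epsilon'})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1., put the grammar in Chomsky normal form, treating the empty word separately. For each terminal production $X\to a$, add an $X$-edge parallel to each $a$-edge. Discard isolated vertices. Proposition~\ref{prop:sim} then gives $n=O(m)$. For an automaton, take the pairs of a state and a head position as vertices, and label the $O(m)$ moves by their stack operations. Acceptance is then reachability for a fixed grammar, as in~\cite{HM97}.

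For 2., the three reductions take time $O(N^{h+1})$, $O(N^2)$ and $O(N^{\ell+1})$. We have $2(5/2-\epsilon)<5$. For large $h$ and $\ell$ we also have $(h+1)(3-\epsilon)<3h$ and $(\ell+1)(2-\epsilon)<2\ell+1$.
\end{proof}

To our knowledge, no algorithms as in the conclusion of item~1 are known. By item~2, all our exponents are also optimal for combinatorial algorithms, provided that such algorithms need time $N^{k-o(1)}$ to detect $k$-cliques. This is the combinatorial $k$-clique hypothesis~\cite{ABV18,LVW18}, in which ``combinatorial'' informally excludes fast matrix multiplication.

\section{Conclusions}

For inferring a fact from a consistent ground graph, the four-valued system of \rdfn{} needs Horn encodings of essentially cubic size, while its classical reading needs only size $n^{5/2}$. The guards of $(4c)$ and $(4d)$ account for the difference. Removing them gives a stronger paraconsistent system that is as cheap as the classical reading. Among the eight subsystems studied, the linear exponent of \rdf{} is reached exactly by those that drop $(4g)$, $(4h)$, $(6c)$ and $(7c)$.

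Our unconditional lower bounds concern Horn encodings only, and we do not know whether fast matrix multiplication can beat $n^{5/2}$ for the classical reading. The encodings of that size are built by counting the links at each anchor, and we do not know whether a fixed Datalog program can match them. Conclusions that contain blank nodes or placeholders are outside the scope of this paper.

\end{document}
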